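# Relax and Fix heuristics for lot-sizing with a priori Wagner–Whitin inequalities: a quadratic lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Absi and van den Heuvel (2019) asked how Relax and Fix heuristics perform when the aggregated lot-sizing formulation is strengthened by some of the $(l,S)$ inequalities. We study this question for the Wagner–Whitin inequalities, in which $S$ is an interval, assuming that the intervals are selected independently of the data. We consider the uncapacitated problem with $T$ periods, a time-invariant setup cost, and time-varying demands and holding costs. For every selection of $o(T^2)$ intervals, the forward heuristic with time windows of length $o(T)$ has an unbounded worst case ratio, whatever the overlap. The order $T^2$ is best possible. In contrast, $O(T^{1+\varepsilon})$ intervals give a bounded integrality gap. We also show that, on a sufficiently long horizon, omitting only $n$ intervals can give a ratio of $n/18$ on an instance with integrality gap at most $1+2/n$.

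**Keywords:** Lot-sizing; relax and fix heuristics; valid inequalities; worst case analysis; Ramsey theory

## 1 Introduction

A Relax and Fix heuristic decides on the setups in a short time window and estimates their later consequences by linear programming. Its quality therefore depends on the formulation. For the uncapacitated lot-sizing problem (ULS), the two extremes are understood. With the aggregated formulation the worst case ratio is unbounded (Absi and van den Heuvel, 2019), and with an exact formulation the heuristic is optimal. A common compromise is to add a prescribed part of the Wagner–Whitin inequalities, of which there is one for each interval of periods.

This raises two questions. How many of these inequalities are needed for a bounded worst case ratio? Is it enough to add inequalities until the LP bound is good?

We consider instances with $T$ periods and a time-invariant setup cost, in which demands and holding costs may vary. Suppose that $m$ intervals are selected before the data are known, and that the time windows have at most $\ell$ periods. We prove that the worst case ratio is

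$$\Omega\Big(\log\log\log \min\Big\{\frac{T}{\ell},\frac{T^2}{m+1}\Big\}\Big).$$

This function grows slowly, but it determines the order of the number of inequalities. If $\ell=o(T)$, a bounded ratio requires a positive fraction of all $T(T+1)/2$ intervals. Such a selection thus saves at most a constant factor on the exact formulation.

The second question has a negative answer as well. We give a formulation with at most $2T^{3/2}$ added inequalities whose integrality gap is at most 8 and whose worst case ratio is $\Omega(\sqrt{T/\ell})$.

Section 2 describes the heuristic and related work. Section 3 proves the lower bound. Section 4 compares the worst case ratio with the integrality gap, and Section 5 concludes.

## 2 Relax and Fix heuristics on strengthened formulations

### 2.1 The framework

We write $[s,r]=\{s,\dots,r\}$ and $d[s,r]=\sum_{t=s}^r d_t$, and similarly for other vectors. An *instance* consists of demands $d_t\ge0$ and holding costs $h_t\ge0$ for $t\in[1,T]$. The setup cost is scaled to 1, and the time-invariant unit production cost is omitted. Let $x_t$, $y_t$ and $I_t$ denote production, setup and inventory. The relaxed aggregated formulation with tight big M is

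$$\min\ \sum_{t=1}^T (y_t+h_tI_t) \tag{1}$$

$$I_t=I_{t-1}+x_t-d_t,\quad I_t\ge 0\quad (t\in[1,T]),\qquad I_0=I_T=0, \tag{2}$$

$$0\le x_t\le d[t,T]\,y_t,\quad 0\le y_t\le1\quad (t\in[1,T]). \tag{3}$$

A *plan* is a solution with binary $y$, and OPT is the minimum cost of a plan.

A *pattern* is a set $\mathcal F$ of intervals in $[1,T]$. It adds the Wagner–Whitin inequalities

$$I_{s-1}\ \ge\ \sum_{u=s}^{r}d_u\,(1-y[s,u])\qquad ([s,r]\in\mathcal F). \tag{4}$$

These are the $(l,S)$ inequalities with $l=r$ and $S=[s,r]$, and every plan satisfies them. The same pattern is used for all instances with $T$ periods. We denote the polytope (2)–(4) by $P(d)$ and the minimum of (1) over it by LP.

An iteration of the heuristic has a time window $[a,b]$ of at most $\ell$ periods, starting with $a=1$.

**Step 1.** Minimize (1) over $P(d)$, with $y_t$ at its fixed value for $t<a$, binary for $t\in[a,b]$, and continuous for $t>b$.

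**Step 2.** Fix $y$ at the values found on a nonempty initial part of $[a,b]$. If unfixed periods remain, start a new window at the first of them and repeat.

The variables $x$ and $I$ are never fixed. A *run* is any execution of this scheme, with any overlap and any choice among optimal solutions. Stopping at an integer solution amounts to selecting it again in all later iterations.

We say that $\mathcal F$ has *worst case ratio at least $\rho$* if there is an instance with $\mathrm{OPT}>0$ on which **every** run costs at least $\rho\cdot\mathrm{OPT}$.

### 2.2 Literature review

The closest work is Absi and van den Heuvel (2019), who treat the empty pattern. They prove an unbounded ratio for fixed $\ell$, and for $\ell=T^{\gamma}$ with $\gamma<1/4$. They point out that their bounds do not carry over to strengthened formulations, and propose these for further study. Their instances have time-invariant data, so our results do not contain theirs. We are not aware of an earlier worst case analysis for partial sets of $(l,S)$ inequalities. The lower bound of 2 of Van den Heuvel and Wagelmans (2010) concerns online heuristics, whereas Relax and Fix sees the entire instance.

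The $(l,S)$ inequalities are due to Barany et al. (1984). Pochet and Wolsey (1994) show that the interval inequalities suffice under Wagner–Whitin costs, which include the costs considered here. Van Vyve and Wolsey (2006) develop partial reformulations in which a parameter controls the trade-off between size and strength. Belvaux and Wolsey (2000) and Akartunalı and Miller (2009) combine valid inequalities with Relax and Fix computationally. For a different MIP technique, Dey and Shah (2022) prove an exponential lower bound on branch-and-bound trees for ULS.

In our instances the heuristic keeps planning a setup just beyond its window and never carries it out. This resembles the procrastination of a present-biased planner (Akerlof, 1991; Kleinberg and Oren, 2014). In those models the discount on future effort is assumed. Here it has to be created by the missing inequalities.

## 3 Analyzing Relax and Fix heuristics for an arbitrary pattern

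After some preliminaries, Section 3.2 gives a sufficient condition for repeated postponement. Section 3.3 describes three configurations of present and missing intervals, each of which gives a large ratio. Section 3.4 shows that every sparse pattern contains one of them. Throughout, $n\ge2$ is an integer and $\nu=1/n$.

### 3.1 Preliminaries

Fix $y\in[0,1]^T$. We call a flow $(x,I)$ *admissible* for a demand vector $d$ if $(x,y,I)\in P(d)$. Increasing $y$ preserves admissibility. A demand $d_u$ is *served regularly* if the share of it produced in each period $t\le u$ is at most $y_t$.

**Property 1** *Let $y$ be fixed.*

*(i) If two flows are admissible for $d'$ and $d''$, then their sum is admissible for $d'+d''$.*

*(ii) A flow that serves all demands regularly is admissible.*

*(iii) Let $d_u=\nu Q$ and $d_{u+1}=(1-\nu)Q$ be the only demands. Suppose that $y_{u+1}=1$, that $y_t\ge\nu$ for some $t\le u$, and that $y[s,u]\ge1$ for every $[s,u]\in\mathcal F$ with $s\le t$. Then producing $d_u$ in period $t$ and $d_{u+1}$ in period $u+1$ is admissible.*

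**Proof** For fixed $y$, the constraints are linear and homogeneous in $(d,x,I)$, which gives (i). For (ii) it is therefore enough to consider one demand $d_u$. Then $x_t\le d_uy_t$ and $I_{s-1}\ge d_u(1-y[s,u])$ for $s,t\le u$, as required.

In (iii), constraint (3) holds because $x_t=\nu Q\le Qy_t$. The term of period $u+1$ in (4) is never positive, so only intervals $[s,r]$ containing $u$ matter. If $s>t$, then $I_{s-1}=d_u$, which suffices. If $s\le t$ and $r=u$, the right-hand side is nonpositive by assumption. If $s\le t$ and $r>u$, it is at most $\nu Q(1-\nu)-(1-\nu)Q\nu=0$. □

The next property lets us choose the first setup period.

**Property 2** *Let $p$ be the first period with positive demand, and let $h_{p-1}>0$ if $p>1$. In every iteration the solution has $y_t=0$ for $t\le\min\{b,p-1\}$, and it has $y_p=1$ if $p\le b$.*

**Proof** By induction, no setup before $p$ has been fixed. Suppose that the solution has a setup before $p$ in the current window. Set all variables before $p$ to zero, and put $y_p=1$ and $x_p=d_p+I_p$. Inequalities (4) with $s>p$ are unaffected, and the others have a nonpositive right-hand side. The cost falls by at least $y_p+h_{p-1}I_{p-1}$, evaluated at the old solution. This is positive because $d_p>0$, a contradiction. The claim on $y_p$ follows from feasibility. □

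For completeness we include a rounding proof of the known exactness of the full pattern (Pochet and Wolsey, 1994; see Bertsimas et al., 1999, for the technique). Define

$$G_s(y)=\sum_{u=s}^T d_u\max\{0,\,1-y[s,u]\}.$$

Either $G_s(y)=0$, or it equals the right-hand side of (4) for the last $r$ with $y[s,r]<1$.

**Property 3** *If $y\in[0,1]^T$ and $G_1(y)=0$, then some plan agrees with all integer entries of $y$ and costs at most $y[1,T]+\sum_{s=2}^T h_{s-1}G_s(y)$.*

**Proof** Draw $\theta$ uniformly from the unit interval. Place a setup in $t$ if $y[1,t-1]<\theta+k\le y[1,t]$ for some integer $k$. This preserves integer entries, and period $t$ has a setup with probability $y_t$. Since $G_1(y)=0$, there is a setup no later than the first demand. Serve each demand from the most recent setup. The interval $[s,u]$ has no setup with probability $\max\{0,1-y[s,u]\}$, so the expected value of $I_{s-1}$ is $G_s(y)$. □

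**Corollary 4** *If $\mathcal F$ contains all intervals, then every run is optimal.*

**Proof** Suppose that the fixed values extend to an optimal plan. Then the solution of Step 1 costs at most OPT, and it satisfies $I_{s-1}\ge G_s(y)$ for all $s$. By Property 3, its integer entries again extend to an optimal plan. □

### 3.2 A condition for repeated postponement

A *stage sequence* consists of periods $p=s_0<s_1<\dots<s_n$ with $s_j-s_{j-1}\ge(n+1)\ell$. *Stage $j$* is the interval $[s_{j-1},s_j-1]$. A *base instance* has $d_t=0$ for $t\le s_n$, $h_t=0$ for $t\le p$, and $\mathrm{OPT}<4$. For a base instance we define

$$K_b(x,y,I)=\sum_{t>b}y_t+\sum_{t\ge b}h_tI_t,\qquad V(b)=\min_{P(d)}K_b .$$

Thus $V(b)$ is a lower bound on the relaxed cost after a window that ends in $b$, whichever setups precede it. Note that $V(b)<4$.

Suppose that, throughout stage $j$, the relaxation can use a fraction $\nu$ of a setup in period $s_j$ at no extra cost. A setup inside the window costs 1, while completing this fraction just after the window costs only $1-\nu$. The heuristic then accepts a small holding cost in order to wait. The next property shows that these small costs add up.

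**Property 5 (Postponement)** *Consider a stage sequence and a base instance. Suppose that for each $j\in[1,n]$ and each $b$ in stage $j$, some point of $P(d)$ satisfies*

$$y[1,b]=0,\qquad y_{b+1}\ge1-\nu,\qquad y[b+1,s_j]\ge1,\qquad \text{cost}\le1+V(b)-\tfrac34\nu. \tag{5}$$

*Then the worst case ratio is at least $n/18$.*

**Proof** Let $\delta>0$ be small. Add a demand $\delta$ in period $p$, and a *small demand* $\delta$ in each of the $n^2$ periods $s_{j-1}+i\ell$ with $i,j\in[1,n]$. Set $h_p=\nu/(3\delta)$, and $h_{p-1}=1$ if $p>1$. Carrying one small demand out of period $p$ costs $\nu/3$.

The base instance has an optimal plan without production in $[1,s_n]$. Adding setups in $p$ and $p+1$ serves the new demands at holding cost $O(\delta)$. Hence the new instance has $\mathrm{OPT}<6$.

For $b>p$, the function $K_b$ does not depend on $\delta$. The new polytopes are uniformly bounded, and any limit of their points as $\delta\to0$ lies in the base polytope. So the minimum of $K_b$ over the new polytope is at least $V(b)-o(1)$.

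We show by induction that no iteration with $p\le b<s_n$ has a setup in $[p+1,b]$. By Property 2, $y_p=1$ and there is no earlier setup. Let $b$ lie in stage $j$, and let $k$ be the number of small demands in $[p+1,b]$.

Consider a solution with a setup in $[p+1,b]$. By induction, the first such setup lies in the current window. The window contains at most one small demand, so $I_p\ge(k-1)\delta$. The cost is therefore at least

$$2+(k-1)\tfrac{\nu}{3}+V(b)-o(1). \tag{6}$$

Now take the point in (5), set $y_p=1$, and serve the added demands regularly as follows.

- Those up to $b$ are produced in $p$.
- Those in $[b+1,s_j]$, of which there are at most $n$, take a share $\nu$ from $p$ and $1-\nu$ from $b+1$.
- The later ones are produced in $[b+1,s_j]$.

By Property 1 this is feasible for the current iteration. Since $n\nu=1$, its cost is at most

$$2+(k+1)\tfrac{\nu}{3}+V(b)-\tfrac34\nu+O(\delta). \tag{7}$$

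Expression (6) exceeds (7) by $\nu/12-o(1)$. There are finitely many values of $b$, so one sufficiently small $\delta$ completes the induction for all runs.

Every small demand lies in a period at most $s_n-\ell$, and all such periods are fixed in iterations with $b<s_n$. Hence all $n^2$ small demands are produced in $p$, at a cost of at least $n^2\nu/3=n/3$. □

### 3.3 Worst case results for three configurations

#### 3.3.1 No long intervals

**Configuration A.** There are periods $p<u_1<\dots<u_n<e$, where consecutive terms of $u_1,\dots,u_n,e$ are at least $\ell$ apart. No member of $\mathcal F$ inside $[p+1,e-1]$ contains two of the $u_i$.

Let $M=4n$, and let the nonzero data be

$$d_p=d_{u_1}=\dots=d_{u_n}=1,\quad d_e=M,\quad h_p=\tfrac13,\quad h_{e-1}=\tfrac1M,$$

together with $h_{p-1}=1$ if $p>1$. Setups in $p$, $u_1$ and $e$ show that $\mathrm{OPT}\le3$.

Property 2 applies. Consider an iteration with $p\le b<e$, and assume that no setup after $p$ has been fixed. Let $k$ of the $u_i$ be at most $b$. Constraints (2) and (3) give $y_e+I_{e-1}/M\ge1$. The window contains at most one $u_i$, so a solution with a setup in $[p+1,b]$ costs at least $3+(k-1)/3$.

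Alternatively, put $y_p=y_e=1$. Produce $d_e$ in $e$, and produce $d_p$ and the demands of the first $\min\{k+1,n\}$ periods $u_i$ in $p$. If any demands remain, produce them in $u_{k+1}$ with $y_{u_{k+1}}=1/4$. This satisfies (3).

To check (4), note that the right-hand side is nonpositive when $s\le p$. When $r\ge e$, the inequality follows by summing (3) over $t\ge s$. Any other interval of $\mathcal F$ contains at most one $u_i$. That demand is produced in $p$ or in $u_{k+1}\le u_{i-1}$, hence before the interval starts, and (4) holds.

The alternative costs at most $2+1/4+(k+1)/3<3+(k-1)/3$. By induction, no setup is fixed in $[p+1,e-\ell]$. Every run thus pays at least $n/3$, and we obtain the following result.

**Proposition 6** *A pattern with Configuration A has worst case ratio at least $n/9$.*

For example, if all members of $\mathcal F$ have at most $K$ periods, equally spaced $u_i$ give a ratio of $\Omega(T/(K+\ell))$.

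#### 3.3.2 Missing right ends

**Configuration B.** There are a stage sequence and periods $s_n<u_1<r_1<u_2<\dots<u_n<r_n<e$ such that, for every $j$,

$$[s_j,r_j]\in\mathcal F,\qquad [s,u_j]\notin\mathcal F\ \text{ for all } s\in[p+1,s_n].$$

Let $\Lambda$ be large and $D=\Lambda^{2n+1}$. Here and in Section 3.3.3, asymptotic notation refers to $\Lambda\to\infty$ with $T$ fixed. The nonzero data are, for $j\in[1,n]$,

$$d_{u_j}=\nu\Lambda^{2j},\quad d_{u_j+1}=(1-\nu)\Lambda^{2j},\quad d_e=D,\quad h_{s_j-1}=\Lambda^{1-2j},\quad h_{u_j}=\nu/D.$$

We use two consequences of this scaling.

**(S1)** If $b<s_j$, a minimizer of $K_b$ has $I_{s_j-1}=o(\Lambda^{2j})$, because $h_{s_j-1}I_{s_j-1}\le V(b)\le T$.

**(S2)** Holding $O(\Lambda^{2i})$ units between periods $s_i$ and $e$ costs $o(1)$, because $h_t=O(\Lambda^{-2i-1})$ on $[s_i,e-1]$.

By (S2), setups in $s_n$ and $e$ give $\mathrm{OPT}\le2+o(1)$, so we have a base instance. Fix $b$ in stage $j$.

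**Lower bound on $V(b)$.** Take a minimizer of $K_b$, and put

$$A=y[s_j,u_j],\qquad B=y_{u_j+1},\qquad C=y[u_j+2,T].$$

Divide inequality (4) for $[s_j,r_j]$ by $\Lambda^{2j}$. The demands with index below $j$ contribute $o(1)$, so (S1) gives

$$A+(1-\nu)B\ge1-o(1).$$

Constraints (2) and (3) imply $I_t\ge d[t+1,T]\,(1-y[t+1,T])$. Hence $I_{u_j}/D\ge1-B-C-o(1)$, and $I_{u_i}/D\ge1-C-o(1)$ for $i>j$. Using $\nu(n-j+1)\le1$, we get

$$\begin{aligned}V(b)&\ge A+B+C+\nu(1-B-C)+\nu(n-j)(1-C)-o(1)\\&\ge1+\nu(n-j+1)-o(1).\end{aligned}\tag{8}$$

**A postponing solution.** Let $y$ have weight $1-\nu$ in $b+1$, weight $\nu$ in $s_j$ and weight 1 in $u_j+1$. Weights are added if periods coincide. Serve the demands as follows.

- For $i<j$, serve $d_{u_i}$ and $d_{u_i+1}$ regularly from $b+1$ and $s_j$.
- Produce $d_{u_j}$ in $s_j$ and $d_{u_j+1}$ in $u_j+1$. Property 1(iii) applies with $t=s_j$, since any $[s,u_j]\in\mathcal F$ with $s\le s_j$ has $s\le p$, and then $y[s,u_j]=1$.
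- Serve all later demands regularly from $u_j+1$.

Holding $d_e$ costs $\nu(n-j)$, and all other holding costs are $o(1)$ by (S2). By (8), the total cost is

$$2+\nu(n-j)+o(1)\le1+V(b)-\nu+o(1).$$

For large $\Lambda$, condition (5) therefore holds for all $b$, and Property 5 gives the next result.

**Proposition 7** *A pattern with Configuration B has worst case ratio at least $n/18$.*

#### 3.3.3 Missing left ends

**Configuration C.** There are a stage sequence, periods $s_n<v_1<\dots<v_{n+1}=e<T$, and periods $m_j\in[v_j+2,v_{j+1}]$ such that, for every $j\in[1,n]$,

$$[s_j,v_j]\in\mathcal F,\qquad [m_j,e]\in\mathcal F,\qquad [v_j+1,e]\notin\mathcal F .$$

Again let $D=\Lambda^{2n+1}$. The nonzero data are, for $j\in[1,n]$,

$$d_{v_j}=\Lambda^{2j},\qquad d_e=\nu D,\qquad d_{e+1}=(1-\nu)D,$$

$$h_{s_j-1}=\Lambda^{1-2j},\qquad h_{v_j}=1/D,\qquad h_e=1/d_{e+1}.$$

Statements (S1) and (S2) still hold. Setups in $s_n$, $e$ and $e+1$ give $\mathrm{OPT}\le3+o(1)$, so this is a base instance. Fix $b$ in stage $j$.

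**Lower bound on $V(b)$.** Take a minimizer of $K_b$, and put

$$A=y[s_j,v_j],\qquad B=y[v_j+1,m_j-1],\qquad C=y[m_j,e].$$

Inequality (4) for $[s_j,v_j]$ and (S1) give $A\ge1-o(1)$. Constraints (2) and (3) give $y_{e+1}+h_eI_e\ge1$. Inequality (4) for $[m_j,e]$ gives

$$I_{m_j-1}/D\ge\nu(1-C)-o(1).$$

The total demand before $e$ is $o(D)$, so the same bound holds for $I_{v_i}/D$ with $j<i\le n$. By (3), at most $DB+o(D)$ units are produced in $[v_j+1,m_j-1]$. Hence $I_{v_j}/D\ge\nu(1-C)-B-o(1)$. Adding these terms gives

$$\begin{aligned}V(b)&\ge A+B+C+1+\nu(n-j+1)(1-C)-B-o(1)\\&\ge2+\nu(n-j+1)-o(1).\end{aligned}\tag{9}$$

**A postponing solution.** Let $y$ have weight $1-\nu$ in each of $b+1$ and $v_j$, weight $\nu$ in each of $s_j$ and $v_j+1$, and weight 1 in $e+1$. Serve the demands as follows.

- For $i<j$, serve $d_{v_i}$ regularly from $b+1$ and $s_j$.
- Serve $d_{v_j}$ regularly from $s_j$ and $v_j$.
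- For $j<i\le n$, serve $d_{v_i}$ regularly from $v_j$ and $v_j+1$.
- Produce $d_e$ in $v_j+1$ and $d_{e+1}$ in $e+1$. Property 1(iii) applies with $t=v_j+1$, since any $[s,e]\in\mathcal F$ with $s\le v_j+1$ has $s\le v_j$, and then $y[s,e]\ge1$.

Holding $d_e$ costs $\nu(n-j)$, and the other holding costs are $o(1)$ by (S2). By (9), the total cost is

$$3+\nu(n-j)+o(1)\le1+V(b)-\nu+o(1).$$

So Property 5 applies once more for large $\Lambda$.

**Proposition 8** *A pattern with Configuration C has worst case ratio at least $n/18$.*

### 3.4 General sparse patterns

By the theorem of Ramsey (1930), there is a smallest integer $L=L(n)$ with the following property. Whenever the 4-element subsets of an $L$-element set are colored with three colors, there are $3n+5$ elements all of whose 4-element subsets have the same color. The bound of Erdős and Rado (1952) gives $\log\log\log L(n)=O(n)$.

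**Proposition 9 (Main result)** *Let $n\ge2$ and $L=L(n)$. If $T\ge2L(n+1)\ell$, then every pattern $\mathcal F$ with*

$$|\mathcal F|<\frac{T^2}{16L^2}$$

*has worst case ratio at least $n/18$ on instances with a time-invariant setup cost and arbitrary nonnegative demands and holding costs.*

**Proof** Let $g=\lfloor T/(2L)\rfloor$, so that $g\ge(n+1)\ell$ and $g\ge T/(4L)$. For $i\in[1,L]$, choose $c_i$ independently and uniformly from $[(2i-2)g+1,(2i-1)g]$. A given interval has the form $[c_i+1,c_k]$ for some $i<k$ with probability at most $1/g^2$. Since $|\mathcal F|<g^2$, there is a choice with

$$[c_i+1,c_k]\notin\mathcal F\qquad\text{for all } i<k. \tag{10}$$

The chosen periods are smaller than $T$ and more than $(n+1)\ell$ apart.

For four of them, $\alpha<\beta<\gamma<\omega$, consider the intervals $[s,r]\in\mathcal F$ with $\alpha<s\le\beta$ and $\gamma<r\le\omega$. Give the quadruple

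- color A if there is no such interval;
- color B if there is one, but none has $r=\omega$;
- color C if there is one with $r=\omega$.

Let $q_0<\dots<q_{3n+4}$ be chosen periods whose quadruples all have one color. Put $p=q_0$ and $w_j=q_{2n+1+j}$ for $j\in[0,n+3]$.

*Color A.* Put $u_i=q_{2i-1}$ and $e=q_{2n}$. A member of $\mathcal F$ inside $[p+1,e-1]$ that contains $u_i$ and $u_{i+1}$ would contradict the color of $(q_0,q_{2i-1},q_{2i},q_{2n})$. So we have Configuration A.

*Color B.* For $j\in[1,n]$, the quadruple $(q_{2j-1},q_{2j},w_j,w_{j+1})$ provides $[s_j,r_j]\in\mathcal F$ with $q_{2j-1}<s_j\le q_{2j}$ and $w_j<r_j<w_{j+1}$. With $s_0=p$, these periods form a stage sequence, because $s_j-s_{j-1}>q_{2j-1}-q_{2j-2}$. Put $u_j=w_j$ and $e=w_{n+1}$. The color of $(q_0,q_{2n},w_0,w_j)$ excludes all $[s,u_j]$ with $p<s\le s_n$. So we have Configuration B.

*Color C.* Put $v_j=w_j$ for $j\in[1,n]$, and $e=v_{n+1}=w_{n+3}$. The quadruple $(q_{2j-1},q_{2j},w_0,w_j)$ provides $[s_j,v_j]\in\mathcal F$, and the $s_j$ form a stage sequence as before. The quadruple $(w_j,w_{j+1},w_{n+2},w_{n+3})$ provides $[m_j,e]\in\mathcal F$ with $v_j<m_j\le v_{j+1}$. By (10), $[v_j+1,e]\notin\mathcal F$, and hence $m_j\ge v_j+2$. So we have Configuration C.

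Propositions 6, 7 and 8 complete the proof. □

Both hypotheses hold when $\min\{T/\ell,\,T^2/(|\mathcal F|+1)\}\ge16L^2$. This gives the rate stated in the introduction. Together with Corollary 4, it follows that for $\ell=o(T)$ and any fixed $\rho\ge1$, the smallest pattern that guarantees ratio $\rho$ has $\Theta(T^2)$ intervals.

## 4 Observations on the integrality gap

One might expect sparse patterns to fail simply because their LP bounds are weak. Two examples show that this is not the explanation.

### 4.1 Sparse patterns with a bounded gap

Let $g\ge2$ and $k\ge1$ be integers with $T\le g^k$. Let $\mathcal F_{g,k}$ consist of the intervals $[s,r]$ such that, for some $i\in[0,k-1]$, $g^i$ divides $r$ and $r-s<g^{i+1}$. Each $i$ contributes at most $gT$ intervals, and every suffix of a member is a member.

Any interval $[\alpha,\beta]$ splits into at most $k$ members. To see this, put $r_i=g^i\lfloor\beta/g^i\rfloor$ for $i<k$ and $r_k=0$, and intersect $[\alpha,\beta]$ with the intervals $[r_{i+1}+1,r_i]$.

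Take $(x,y,I)\in P(d)$ with $d\ne0$, and let $Y=y[1,T]$. By (2) and (3), $Y\ge1$. Mark period $t$ if $\lfloor2y[1,t]\rfloor>\lfloor2y[1,t-1]\rfloor$. There are at most $2Y$ marked periods. The other periods form at most $2Y+1\le3Y$ maximal intervals, on each of which $y$ sums to less than $1/2$.

Split each of these intervals into at most $k$ members. Produce one lot for each member and one for each marked period. This plan has at most $(3k+2)Y$ setups. Within a lot that ends in $r$, the stock entering period $s$ is at most $d[s,r]$, and $d[s,r]\le2I_{s-1}$ by (4). Hence $\mathrm{OPT}\le(3k+2)\,\mathrm{LP}$.

Now let $k=2$ and $T=g^2$, and suppose that $4(n+1)^2\ell\le T$. Put

$$s_j=1+j(n+1)\ell,\qquad r_j=T-(n+1-j)g,\qquad u_j=r_j-1,\qquad e=T.$$

Since $s_n+1\le T/4$ and $(n+1)g\le T/2$, we have $u_1-s_n\ge g$. Moreover, $g$ divides $r_j$ but not $u_j$. This is Configuration B, and we have proved the following.

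**Proposition 10** *The pattern $\mathcal F_{g,k}$ has at most $kgT$ intervals, and $\mathrm{OPT}\le(3k+2)\,\mathrm{LP}$ on every instance. For $T=g^2$, the pattern $\mathcal F_{g,2}$ has at most $2T^{3/2}$ intervals and integrality gap at most 8, but its worst case ratio is $\Omega(\sqrt{T/\ell})$.*

With $g=\lceil T^{1/k}\rceil$, it follows that $O(T^{1+\varepsilon})$ intervals give a bounded gap for every fixed $\varepsilon>0$.

### 4.2 Almost complete patterns

Let $T\ge(n+2)^2\ell$, and put

$$s_j=1+j(n+1)\ell,\qquad v_j=s_n+2j-1,\qquad e=v_{n+1},\qquad m_j=v_{j+1}.$$

Let $\mathcal F$ contain all intervals except $[v_j+1,e]$ for $j\in[1,n]$. This is Configuration C. Consider the instance obtained from Section 3.3.3 and Property 5, and an optimal solution of its LP relaxation.

We have $G_s(y)\le I_{s-1}$, unless $s=v_j+1$ and $G_s(y)$ is the right-hand side of the omitted inequality. In that case, (4) for $[v_j,e]$ and $I_{v_j}\ge I_{v_j-1}-d_{v_j}$ give

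$$G_{v_j+1}(y)\le I_{v_j}+d[v_j,e]\,y_{v_j}.$$

For large $\Lambda$ we have $h_{v_j}d[v_j,e]\le2\nu$. Property 3 then yields $\mathrm{OPT}\le\mathrm{LP}+2\nu\,y[1,T]\le(1+2\nu)\,\mathrm{LP}$. This proves our last result.

**Proposition 11** *Let $n\ge2$ and $T\ge(n+2)^2\ell$. There are a pattern that omits exactly $n$ intervals and an instance such that $\mathrm{OPT}\le(1+2/n)\,\mathrm{LP}$, while every run costs at least $(n/18)\,\mathrm{OPT}$.*

## 5 Conclusion and future research

For forward Relax and Fix with time windows of length $o(T)$, a selection of Wagner–Whitin inequalities made independently of the data has a bounded worst case ratio only if it has quadratic size. Overlap and tie-breaking do not change this. Moreover, an LP bound arbitrarily close to the optimum does not certify that the heuristic will do well.

The proof uses three features of the setting. The inequalities correspond to intervals, the pattern does not depend on the instance, and demands and holding costs may vary over a wide range. In particular, Proposition 9 says nothing about cuts found by separation. It remains open whether a quadratic bound holds for arbitrary sets $S$, for patterns that depend on the demands, or for time-invariant holding costs. We also do not know the best ratio attainable with a given subquadratic number of intervals, and we do not claim that the triple logarithm is tight.
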